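\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=26mm,vmargin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definitions}[proposition]{Definitions}
\newtheorem{example}[proposition]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Loss}{\mathrm{Loss}}

\begin{document}

\title{Limits of false-name manipulation for the Banzhaf index:\\ tight bounds for splitting, merging and annexation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A player in a weighted voting game can change its normalised Banzhaf index by dividing its weight among several identities. Aziz and Paterson showed that two identities can at most double the index, and left larger splits and larger blocs open. We determine the worst cases when one of $n$ players splits into at most $k$ identities, with the quota and the other weights fixed. Over all $n$, the supremum of the gain is exactly $k\binom{k-1}{\lfloor (k-1)/2\rfloor}$. This is exponential in $k$, and exponentially many players are needed to approach it. For every pair $n,k\ge2$ we find the largest gain and the largest loss up to absolute constant factors; the largest loss is $\Theta(\sqrt n+2^k/k)$. For two identities we find the largest loss exactly for every $n$. It is asymptotic to $\sqrt{n/(2\pi)}$, which closes the gap between $\sqrt n$ and $n$ left by Aziz, Bachrach, Elkind and Paterson. Tight bounds for merging follow. We also show that annexing $s$ players can divide the annexer's index by a factor arbitrarily close to $2^s$, but by no more, and that the annexation non-monotonicity paradox has worst-case size $\Theta(\sqrt n)$.
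\end{abstract}

\section{Introduction}

\subsection{Motivation}

If the members of a weighted voting game (WVG) are paid according to their Banzhaf indices, then a member's payoff depends on how many names it uses. Aziz and Paterson~\cite{AP} asked how strong this dependence can be. They proved that splitting into two can at most double a payoff, and that annexing one player can at most halve it. They also gave an $n$-player game in which splitting into two costs a factor of about $\sqrt{n/(2\pi)}$. Splits into more than two players, and mergers into larger blocs, were left open. Even for two identities, the journal version~\cite{ABEP} bounds the loss only by $n$.

In a large unanimity game, $k$ identities earn almost $k$ times as much as one, and for $k=2$ this is the worst case. One might therefore hope to extend the factor $2$ to a factor $k$. We show that no polynomial in $k$ is enough. The correct factors for $k=2,3,4,\ldots$ are
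\[
2,\ 6,\ 12,\ 30,\ 60,\ 140,\ \ldots
\]
The cause is the normalisation. A large group of voters may matter only when all the new identities vote alike. Splitting then removes almost all the power of that group, and the manipulator's share grows accordingly.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:related} describes earlier work. Section~\ref{sec:gain} concerns the factor that one of $n$ players can gain by splitting into at most $k$ sub-players. We find its exact supremum over all $n$. We then show that for given $n,k\ge2$ the largest gain has order
\[
k+\min\{2^k\sqrt k,\ \sqrt{n\log k}\}\quad\text{if }k\le n,
\qquad
n+\min\{\sqrt k,\ 2^n\sqrt n\}\quad\text{if }k\ge n .
\]
Section~\ref{sec:loss} concerns losses. We prove that the example of Aziz and Paterson is exactly optimal for two sub-players, and that the largest loss in general has order $\sqrt n+2^k/k$. Section~\ref{sec:merge} treats merging, annexation and the annexation non-monotonicity paradox. The last section summarises the bounds.

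\section{Preliminaries}\label{sec:prelim}

Unless stated otherwise, $\Pr$ and $\E$ refer to a uniformly random coalition. The letters $C$ and $\gamma$ denote positive absolute constants, which may change from one use to the next. The constants in $O$, $\Omega$ and $\Theta$ are also absolute.

\begin{definitions}
A \emph{game} on a finite set $N$ is a monotone function $f:2^N\to\{0,1\}$, possibly constant. A coalition $S$ \emph{wins} if $f(S)=1$. In the WVG $[q;w_1,\ldots,w_n]$, where $w_j\ge0$ and $0<q\le w(N)$, a coalition $S$ wins when $w(S)=\sum_{j\in S}w_j\ge q$. The WVG is \emph{proper} if $q>w(N)/2$.
\end{definitions}

\begin{definitions}
Player $j$ is \emph{critical} at $S$ if $f(S\cup\{j\})\ne f(S\setminus\{j\})$. The probability of this event is the \emph{probabilistic Banzhaf index} $\psi_j(f)$, and $j$ is a \emph{dummy} if it is zero. We write $\psi_H(f)=\sum_{j\in H}\psi_j(f)$ and $\psi(f)=\psi_N(f)$. The (normalised) \emph{Banzhaf index} in a non-constant game is $\beta_j(f)=\psi_j(f)/\psi(f)$.
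\end{definitions}

\begin{definitions}
Let $v$ be a WVG with $n\ge2$ players, and let $i$ be a player who is not a dummy. A \emph{split} replaces $i$ by a set $K$ of $k\ge2$ \emph{sub-players} with $w(K)=w_i$. The quota and the other weights are unchanged, and the new game is called $v'$. The \emph{gain} of the split is $\sum_{l\in K}\beta_l(v')/\beta_i(v)$, and its \emph{loss} is the reciprocal. Their suprema for given $n$ and $k$ are $\Gain(n,k)$ and $\Loss(n,k)$.
\end{definitions}

As in \cite{AP}, weights may be zero. So $n$ and $k$ can be read as ``at most $n$'' and ``at most $k$''.

Let $Z_H(S)=|H\cap S|-|H\setminus S|$. We use four standard facts; see \cite{DS,OD}.
\begin{itemize}
\item[(F1)] $\psi_H(f)=2\E[fZ_H]$, and $\psi_j(f)\le2\Pr[f=1]$.
\item[(F2)] (Edge-isoperimetric inequality.) If $\mu=\min\{\Pr[f=0],\Pr[f=1]\}>0$, then $\psi(f)\ge2\mu\log_2(1/\mu)\ge2\mu$.
\item[(F3)] In a WVG, $w_j\ge w_l$ implies $\psi_j\ge\psi_l$.
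\item[(F4)] The \emph{dual} game $S\mapsto1-f(N\setminus S)$ has the same indices as $f$. The dual of a WVG has the same weights and a quota just above $w(N)-q$. Duality commutes with splitting and merging.
\end{itemize}
All our examples have integer weights. By (F4), they can all be taken to be proper.

For $h\ge1$ and $0\le p\le h+1$, put
\[
b_h(p)=2^{-h}\binom hp,\qquad F_h(p)=\sum_{j\ge p}b_h(j),\qquad
c_h(p)=2p\,b_h(p)=h2^{1-h}\binom{h-1}{p-1}.
\]
The game ``at least $p$ out of $h$'' wins with probability $F_h(p)$ and has $\psi=c_h(p)$. The function $c_h$ is unimodal and symmetric about $(h+1)/2$. Its maximum, attained at $\lceil h/2\rceil$ and at $\lfloor h/2\rfloor+1$, is
\[
\tau_h=h2^{1-h}\binom{h-1}{\lfloor (h-1)/2\rfloor}\sim\sqrt{2h/\pi},\qquad 1\le\tau_h\le h .
\]

\begin{definitions}
Let $H$ be a set of $h\ge1$ players. A \emph{random chain through $H$} is a sequence $S_0\subset\cdots\subset S_h$. It starts from a uniformly random coalition $S_0$ of players outside $H$ and adds the members of $H$ in uniformly random order. Its \emph{crossing point} for $f$ is the least $p$ with $f(S_p)=1$, or $h+1$ if there is none.
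\end{definitions}

\begin{lemma}\label{lem:chain}
The crossing point $p$ satisfies $\Pr[f=1]=\E F_h(p)$ and $\psi_H(f)=\E c_h(p)$. In particular, every non-constant game on $h$ players has $h2^{1-h}\le\psi\le\tau_h$.
\end{lemma}
\begin{proof}
The coalition $S_j$ is uniform among those with $j$ members of $H$, which gives the first identity. Now fix $S_0$, and consider a step that turns a losing coalition into a winning one by adding a $p$th member of $H$. The chain uses this step with probability $1/\big(h\binom{h-1}{p-1}\big)$, and the step contributes $2^{1-h}$ to $\psi_H$ conditional on $S_0$. Summing over steps gives the second identity. For the last claim, take $H=N$ and note that $1\le p\le h$.
\end{proof}

\section{Related work}\label{sec:related}

Bachrach and Elkind~\cite{BE} studied splitting for the Shapley-Shubik index, and Aziz and Paterson~\cite{AP} took up the Banzhaf index, merging and annexation. In our notation, their joint paper \cite[Theorems 7 and 8, Example 9]{ABEP} shows that $\sup_n\Gain(n,2)=2$ and
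\[
(1-o(1))\sqrt{n/(2\pi)}\le\Loss(n,2)\le n .
\]
It leaves open whether the upper bound is tight. The example behind the lower bound uses many players of weight $1$ who acquire power through the split. Several of our constructions use this device in reverse.

Lasisi and Allan~\cite{LA} began the study of bounds for more than two identities. As we recall it, their bound on the Banzhaf gain is a factor of $k$; Example~\ref{ex:family} shows that such a bound fails in the model above already for $k=3$. Lasisi and Lasisi~\cite{LL} propose bounds for merging, which they report to be asymptotically tight in the Shapley-Shubik case. We have not been able to check the precise statements in these two papers, and we use nothing from them. Gafni, Lavi and Tennenholtz~\cite{GLT} compare power with proportional weight, and note that general splits can lower the Banzhaf index by an unbounded factor. Felsenthal and Machover~\cite{FM} showed that annexation can lower it. Rey and Rothe~\cite{RR} study the complexity of beneficial splitting and merging.

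Our tools are classical. Random chains come from Lubell's proof of Sperner's theorem~\cite{Lu}, and the bounds at the end of Lemma~\ref{lem:chain} are known~\cite{ON,DS}. Lemma~\ref{lem:tilt} uses Cram\'er's exponential change of measure. It also obtains a local estimate by applying a variance inequality to a truncated sum. That idea is due to Benjamini, Kalai and Schramm and was developed by Devroye and Lugosi; Keller and Klein~\cite{KK} give an account of it and prove related results for weighted games.

\section{Advantageous splitting}\label{sec:gain}

\subsection{Background}

Let $M$ be the set of the $m=n-1$ players other than $i$. The effect of a split is determined by four numbers:
\[
P=\psi_i(v),\qquad J=\psi_M(v),\qquad A=\psi_K(v'),\qquad B=\psi_M(v').
\]
The payoff is $P/(P+J)$ before the split and $A/(A+B)$ after it.

For $0\le t\le w_i$, let $v_t$ be the game on $M$ in which $S$ wins when $w(S)+t\ge q$. Put $\mu(t)=\Pr[v_t=1]$. If $Y$ is a uniformly random subset of $K$, then
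\begin{equation}\label{eq:PJB}
P=\mu(w_i)-\mu(0),\qquad J=\tfrac12\big(\psi(v_0)+\psi(v_{w_i})\big),\qquad B=\E_Y\,\psi(v_{w(Y)}).
\end{equation}
For $S\subseteq M$, let $g_S$ be the game $Y\mapsto v'(S\cup Y)$ on $K$. Then $A=\E_S\,\psi(g_S)$. The game $g_S$ is non-constant exactly when $i$ is critical at $S$ in $v$, so Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:A}
k2^{1-k}P\le A\le\tau_kP .
\end{equation}
The terms $Y=\emptyset$ and $Y=K$ in \eqref{eq:PJB} give $B\ge2^{1-k}J$. Since $P>0$, we have
\begin{equation}\label{eq:total}
A+B>2^{1-k}(P+J).
\end{equation}
For $k=2$ this is the argument of \cite{AP}. The upper bound in \eqref{eq:A} needs the sub-players to face a majority rule. Near-equality in \eqref{eq:total} needs most of the power of the others to arise when the sub-players are unanimous. The following family combines the two.

\begin{example}\label{ex:family}
Take integers $r\ge1$ and $1\le\theta\le u$. Put $U=u+1$, $d=\lceil k/2\rceil$ and $W=(k-d)U+\theta$, and let
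\[
v=[\,rW+dU;\ kU,\ \underbrace{W,\ldots,W}_{r\text{ large}},\ \underbrace{1,\ldots,1}_{u\text{ small}}\,].
\]
The first player splits into $k$ sub-players of weight $U$. The quota also equals $(r-1)W+kU+\theta$, and $W>U>u$. Hence a coalition wins in $v'$ exactly when it contains
\begin{itemize}
\item all $r$ large players and at least $d$ sub-players, or
\item exactly $r-1$ large players, all $k$ sub-players and at least $\theta$ small players.
\end{itemize}
Write $\varepsilon=F_u(\theta)$ and $\sigma=c_u(\theta)$. If $|Y|<d$, then $v_{w(Y)}$ is identically zero. If $d\le|Y|<k$, it is the unanimity game of the large players. In $v_{w_i}$, each large player has $\psi_j=2^{1-r}(1-\varepsilon+(r-1)\varepsilon)$, and the small players together have $r2^{-r}\sigma$. Therefore
\begin{equation}\label{eq:family}
\begin{aligned}
P&=2^{-r}(1+r\varepsilon), & J&=r2^{-r}\big(1+(r-2)\varepsilon+\sigma/2\big),\\
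A&=2^{-r}(\tau_k+r\varepsilon k2^{1-k}),\qquad & B&=2^{1-k}J+r2^{1-r}\big(F_k(d)-2^{-k}\big).
\end{aligned}
\end{equation}
For instance, take $[3507;3006,1503,1,\ldots,1]$ with $1001$ small players, so that $\sigma=\tau_{1001}\approx25.25$. An equal split into three raises the first player's payoff from $3/(4+\sigma)\approx0.1026$ to $15/(22+\sigma)\approx0.3175$. The gain exceeds $3$.
\end{example}

\subsection{General case}

\begin{proposition}\label{prop:gain}
Every split into $k\ge2$ sub-players has gain less than
\[
2^{k-1}\tau_k=k\binom{k-1}{\lfloor (k-1)/2\rfloor}.
\]
For each fixed $k$, $\Gain(n,k)$ tends to this value as $n\to\infty$.
\end{proposition}
\begin{proof}
The gain equals $\frac AP\cdot\frac{P+J}{A+B}$, so the upper bound follows from \eqref{eq:A} and \eqref{eq:total}.

In Example~\ref{ex:family}, take $r=1$, fix $x>0$ and put $\theta=\lceil(u+x\sqrt u)/2\rceil$. As $u\to\infty$, $\varepsilon$ tends to the probability $\varepsilon_x>0$ that a standard normal variable exceeds $x$. By (F1), $\sigma\ge2\varepsilon x\sqrt u\to\infty$. In \eqref{eq:family}, $J\to\infty$ while $P$, $A$ and $B-2^{1-k}J$ stay bounded. So the limit of the gain is at least $2^{k-1}\tau_k/(1+\varepsilon_x)$. Now let $x\to\infty$.
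\end{proof}

\subsection{Dependence on the number of players}

To bound the gain for a given $n$, we compare a random winning coalition with a coalition whose members are chosen independently. For $\lambda\ge0$, let $\Pr_\lambda$ include each player $j$ independently with probability $\pi_j=1/(1+e^{-\lambda w_j})$.

\begin{lemma}\label{lem:tilt}
Let $f$ be the game in which $S$ wins when $w(S)\ge y$. Suppose that $\mu=\Pr[f=1]\ge2^{-\Lambda}$, where $\Lambda\ge2$. Let $\lambda\ge0$ be least such that $\Pr_\lambda[f=1]\ge1/2$. If $\mathcal E$ is a family of winning coalitions with $\Pr[\mathcal E]\ge\mu/\Lambda$, then every set $H$ of $h\ge1$ players satisfies
\[
\E\big[\,|Z_H-\E_\lambda Z_H|\ \big|\ \mathcal E\,\big]\le C\sqrt{h\log\Lambda}.
\]
\end{lemma}
\begin{proof}
The number $\lambda$ exists because $\Pr_\lambda[f=1]$ is continuous in $\lambda$ and tends to $1$. It is enough to prove that
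\begin{equation}\label{eq:density}
\Pr[S]\le\Lambda^C\mu\,{\Pr}_\lambda[S]\quad\text{for every winning }S.
\end{equation}
Indeed, Hoeffding's inequality under $\Pr_\lambda$ then gives
\[
\Pr\big[\,|Z_H-\E_\lambda Z_H|\ge x\ \big|\ \mathcal E\,\big]\le\min\{1,\ 2\Lambda^{C+1}e^{-x^2/(2h)}\},
\]
and we integrate over $x\ge0$.

If $\lambda=0$, then $\mu\ge1/2$ and \eqref{eq:density} is immediate. Otherwise, rescale the weights and $y$ so that $\lambda=1$. Write $X=w(S)$ and $R=\E e^X$. Then $\Pr_1[S]=\Pr[S]e^{X}/R$ and $\Pr_1[X\ge y]=1/2$. Put $Q=\sum_j\min\{1,w_j^2\}$, and note that
\[
\mathrm{Var}_1X=\sum_j\pi_j(1-\pi_j)w_j^2\le Q .
\]

We first show that $Q=O(\Lambda)$. We have $\E_1X-\ln R=\sum_j\kappa(w_j)$, where
\[
\kappa(x)=\frac{xe^x}{1+e^x}-\ln\frac{1+e^x}2,\qquad\kappa(0)=0,\qquad\kappa'(x)=\frac{xe^x}{(1+e^x)^2}.
\]
Thus $\kappa(x)\ge\min\{1,x^2\}/12$ for $x\ge0$. Markov's inequality gives $\mu\le Re^{-y}$, so $y-\ln R\le\Lambda$. Chebyshev's inequality gives $\E_1X-y\le\sqrt{2Q}$. Adding these, $Q/12\le\Lambda+\sqrt{2Q}$, and so $Q=O(\Lambda)$.

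Next put $\delta=\ln(16Q+4)>1$ and $\alpha=\Pr_1[y\le X\le y+3\delta]$. We claim that $\alpha\ge1/(16Q+4)$, and we may assume that $\alpha\le1/4$. Let $\varphi$ be $0$ up to $y+\delta$, be $1$ from $y+2\delta$ onwards, and be linear in between. Under $\Pr_1$, $\varphi(X)$ is $0$ with probability at least $1/2$ and is $1$ with probability at least $1/4$. Its variance is therefore at least $1/8$, and the Efron--Stein inequality~\cite{BLM} gives
\[
\frac18\le\sum_j\pi_j(1-\pi_j)\,\E_1\Big[\big(\varphi(w(S\cup\{j\}))-\varphi(w(S\setminus\{j\}))\big)^2\Big].
\]
At most $Q$ players have $w_j>\delta$, and together they contribute at most $Qe^{-\delta}\le1/16$. For any other player, the difference is at most $w_j$, and it vanishes unless $y\le X\le y+3\delta$. These players contribute at most $\alpha Q$. So $\alpha Q\ge1/16$, which proves the claim.

It follows that
\[
\mu=R\,\E_1\big[e^{-X}\mathbf 1_{X\ge y}\big]\ge Re^{-y-3\delta}\alpha\ge Re^{-y}(16Q+4)^{-4}\ge Re^{-y}\Lambda^{-C}.
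\]
Every winning $S$ has $\Pr[S]\le Re^{-y}\Pr_1[S]$, and \eqref{eq:density} follows.
\end{proof}

\begin{proposition}\label{prop:order}
For all $n,k\ge2$,
\[
\Gain(n,k)=
\begin{cases}
\Theta\big(k+\min\{2^k\sqrt k,\ \sqrt{n\log k}\}\big)&\text{if }k\le n,\\[2pt]
\Theta\big(n+\min\{\sqrt k,\ 2^n\sqrt n\}\big)&\text{if }k\ge n.
\end{cases}
\]
\end{proposition}
\begin{proof}
\emph{Upper bounds.} By (F4) we may assume that $\mu'=\Pr[v'=1]\le1/2$. Let $\mathcal W$ be the family of coalitions $S\subseteq M$ at which $i$ is critical, so that $\Pr[\mathcal W]=P$. Write $Z=Z_M$ and $\zeta=\E[\,|Z|\mid\mathcal W\,]$. For $0\le t\le w_i$, the function $v_0+v_{w_i}-2v_t$ is $\pm1$ on $\mathcal W$ and $0$ elsewhere. By (F1),
\[
J-\psi(v_t)=\E[Z(v_0+v_{w_i}-2v_t)]\le\zeta P .
\]
Averaging over $t=w(Y)$ gives $J\le B+\zeta P$. By \eqref{eq:A}, the gain is therefore
\begin{equation}\label{eq:zeta}
\frac A{A+B}\Big(1+\frac JP\Big)\le\frac A{A+B}(1+\zeta)+\tau_k .
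\end{equation}
Since $\zeta\le m$, this is at most $n+\tau_k$. The gain is also at most $1+J/P\le1+2^m\tau_m$. These two bounds settle the case $k\ge n$.

For $k\le n$ we need a better bound on $\zeta$. Put $\Lambda=k(A+B)/A\ge k$. By (F2), (F1) and \eqref{eq:A},
\[
2\mu'\log_2(1/\mu')\le A+B=\Lambda A/k\le\Lambda\min\{2\mu',P\}.
\]
Hence $\mu'\ge2^{-\Lambda}$ and $2\mu'\le\Lambda P$. Since $\mu(0)\le\mu'\le\mu(w_i)=\mu(0)+P$, we also have
\[
2^{-\Lambda}\le\mu(w_i)\le\Lambda P .
\]
So Lemma~\ref{lem:tilt} applies twice, both times with $H=M$.
\begin{itemize}
\item Apply it to $v'$ and the family of all winning coalitions, and call the parameter $\lambda$. As $\E[Z\mid v'=1]=B/(2\mu')\le\Lambda$, we get $\E_\lambda Z\le\Lambda+C\sqrt{m\log\Lambda}$.
\item Apply it to $v_{w_i}$ and $\mathcal W$, and call the parameter $\lambda'$. We get $\zeta\le|\E_{\lambda'}Z|+C\sqrt{m\log\Lambda}$.
\end{itemize}
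Now $\Pr_\lambda[v_{w_i}=1]\ge\Pr_\lambda[v'=1]\ge1/2$, so $\lambda'\le\lambda$. Also $\E_\lambda Z=\sum_{j\in M}\tanh(\lambda w_j/2)$ is non-negative and non-decreasing in $\lambda$. Thus $\zeta\le\Lambda+C\sqrt{m\log\Lambda}$. By \eqref{eq:zeta}, the gain is at most
\[
\frac k\Lambda\big(1+\Lambda+C\sqrt{m\log\Lambda}\big)+\tau_k=O\big(k+\sqrt{n\log k}\big),
\]
because $\sqrt{\log\Lambda}/\Lambda$ decreases for $\Lambda\ge2$. Together with Proposition~\ref{prop:gain}, this settles the case $k\le n$.

\emph{Lower bounds.} We give three constructions. First, a split into positive weights in a unanimity game has gain $nk/(n+k-1)\ge\min\{n,k\}/2$, as in \cite{AP}. This gives the first term in both cases.

Second, let $k\le n$. We may assume that $n$ exceeds a large absolute constant. In Example~\ref{ex:family}, take
\[
u=\lfloor n/2\rfloor,\qquad z=\gamma_0\sqrt{u\ln k},\qquad\theta=\lceil(u+z)/2\rceil,\qquad r=\lceil1/\varepsilon\rceil .
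\]
A standard consequence of Stirling's formula is that a sum of $u$ independent random signs is at least $x\sqrt u$ with probability at least $\gamma e^{-Cx^2}$, for $0\le x\le\gamma\sqrt u$. So $\varepsilon\ge\gamma/\sqrt k$ if the constant $\gamma_0$ is small enough. Then $r=O(\sqrt k)$, and the game has at most $n$ players. By (F1), $\sigma\ge2\varepsilon z$. Hence \eqref{eq:family} gives $2^rP\le3$ and $\tilde J:=2^rJ\ge r\varepsilon z\ge z$. The gain is at least
\[
\frac A{A+B}\cdot\frac JP\ge\frac{\tau_k}{\tau_k+2r+2^{1-k}\tilde J}\cdot\frac{\tilde J}3=\Omega\big(\min\{z,\ 2^k\sqrt k\}\big).
\]

Third, give the players of $M$ the weights $(k+1)(2^m+2^{j-1})$ for $j=1,\ldots,m$. The weights of their coalitions are distinct multiples of $k+1$, and a coalition with more members is heavier. Fix $T\subseteq M$ with $|T|=\lfloor m/2\rfloor$, and let $q=w(T)+\lceil k/2\rceil$. Player $i$ has weight $k$ and splits into units. It is critical at no subset of $M$ except $T$, so $P=2^{-m}$ and $A=\tau_k2^{-m}$. On every chain through $M$, the crossing point for $v_0$ is positive and equals $\lfloor m/2\rfloor$ or $\lfloor m/2\rfloor+1$. At these points $c_m\ge\tau_m/2$, so $J\ge\tau_m/4$. Since $B\le\tau_m$, the gain is at least
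\[
\frac{\tau_k\tau_m}{4(\tau_k2^{-m}+\tau_m)}\ge\frac18\min\{\tau_k,\ 2^m\tau_m\}.\qedhere
\]
\end{proof}

In particular, obtaining a constant fraction of the factor in Proposition~\ref{prop:gain} requires $\Omega(k4^k/\log k)$ players. That many players suffice for some constant fraction.

\section{Disadvantageous splitting}\label{sec:loss}

In this section, chains consist of subsets of $M$, and $p(t)$ is the crossing point for $v_t$. On each chain, $p(t)$ is non-increasing in $t$.

\subsection{Two sub-players}

\begin{proposition}\label{prop:two}
For every $n\ge2$,
\[
\Loss(n,2)=1+\frac{\tau_{n-1}}2=1+\frac{n-1}{2^{n-1}}\binom{n-2}{\lfloor(n-2)/2\rfloor},
\]
and this loss is attained. It is asymptotic to $\sqrt{n/(2\pi)}$.
\end{proposition}
\begin{proof}
Take a random chain through $M$, and drop the subscript $m$ from $F$, $c$ and $\tau$. Put
\[
\hat P=F(p(w_i))-F(p(0)),\qquad\hat J=\tfrac12\big(c(p(w_i))+c(p(0))\big).
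\]
By Lemma~\ref{lem:chain}, these have expectations $P$ and $J$. We claim that on every chain
\begin{equation}\label{eq:pointwise}
c(p(t))\le\tau\hat P+(1+\tau)\hat J\qquad(0\le t\le w_i).
\end{equation}
If $p(w_i)\ge(m+1)/2$ or $p(0)\le(m+1)/2$, then $c$ is monotone between these two points. So $c(p(t))\le2\hat J\le(1+\tau)\hat J$. Otherwise $F(p(0))\le1/2\le F(p(w_i))$, and (F2) gives
\[
c(p(0))\ge2F(p(0)),\qquad c(p(w_i))\ge2\big(1-F(p(w_i))\big).
\]
Then $\hat P+\hat J\ge1$, and \eqref{eq:pointwise} follows from $c(p(t))\le\tau$.

Taking expectations, $\psi(v_t)\le\tau P+(1+\tau)J$. We apply this to the two singletons $Y$ in \eqref{eq:PJB} and obtain
\[
B\le\frac J2+\frac{\tau P+(1+\tau)J}2=J+\frac\tau2(P+J).
\]
For $k=2$, \eqref{eq:A} says that $A=P$. So the loss is $(P+B)/(P+J)\le1+\tau/2$.

For equality, take $[n+\lceil m/2\rceil;\,2n,1,\ldots,1]$ and split the first player equally. For even $n$ this is the example of \cite{AP}. Here $P=A=1$, $J=0$ and $B=\tau/2$.
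\end{proof}

\subsection{General case}

With more sub-players there is a second way to lose, and it needs only one opponent.

\begin{example}\label{ex:loss}
The first player in $[k;k,k-1]$ has Banzhaf index $1$. Suppose that it splits into $k$ units. Then $A=k2^{1-k}$, and the second player is critical unless the sub-players are unanimous. So $B=1-2^{1-k}$, and the loss is $1+(2^{k-1}-1)/k$.
\end{example}

In general monotone games the two losses can multiply. Let $S\cup Y$ win when $Y=K$, or when $Y\ne\emptyset$ and $|S|>m/2$. Acting as one player, $K$ has index $1$. Acting separately, its members have $A=k2^{1-k}$ against $B=(1-2^{1-k})\tau_m$, a loss of order $\sqrt n\,2^k/k$. We show that in weighted games the two losses can only add, up to a constant factor.

For $Y\subseteq K$, put
\[
A_Y=\sum_{l\in K}\big|\mu(w(Y\triangle\{l\}))-\mu(w(Y))\big|,
\]
so that $A=\E_YA_Y$. A number \emph{cuts} a set of players if the set has one weight strictly above it and one strictly below it.

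\begin{lemma}\label{lem:group}
Let $Y\subseteq K$ and $t=w(Y)$. Let $H\subseteq M$ have $h=s^2$ members, where $s\ge2k$ is an integer. If neither $t/s$ nor $(w_i-t)/s$ cuts $H$, then
\[
\psi_H(v_t)\le C\big(sA_Y+\psi_H(v_0)+\psi_H(v_{w_i})\big).
\]
\end{lemma}
\begin{proof}
Take a random chain through $H$, drop the subscript $h$, and write $p=p(t)$. Put
\[
\hat A=\sum_{l\in K}\big|F(p(w(Y\triangle\{l\})))-F(p)\big|.
\]
Each difference is either always non-negative or always non-positive, so $\E\hat A=A_Y$. By Lemma~\ref{lem:chain}, it is enough to show that on every chain
\[
c(p)\le C\big(s\hat A+c(p(0))+c(p(w_i))\big).
\]
We may assume that $1\le p\le h$, since otherwise $c(p)=0$.

Suppose first that $p\ge(h+1)/2$. Then $p>s$, and
\begin{equation}\label{eq:binom}
c(j)\ge\gamma c(p)\quad\text{and}\quad b(j)=\frac{c(j)}{2j}\ge\frac{\gamma c(p)}{2h}\qquad\text{for }p-s\le j\le p .
\end{equation}
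For $j\ge(h+1)/2$ this follows from unimodality. Any other such $j$ is within $\sqrt h$ of $(h+1)/2$, where $c(j)\ge\gamma\tau_h$ by Stirling's formula. Put $\delta=(w_i-t)/s$. Since $\delta$ does not cut $H$, there are two cases.
\begin{itemize}
\item All weights in $H$ are at least $\delta$. Then $w(S_{p-1-s})+w_i\le w(S_{p-1})+t<q$. So $p-s\le p(w_i)\le p$, and \eqref{eq:binom} gives $c(p)\le c(p(w_i))/\gamma$.
\item All weights in $H$ are at most $\delta$, and $\delta>0$. For $l\in K\setminus Y$, put $r_l=\lfloor w_l/\delta\rfloor\le s$. These integers sum to at least $s-k\ge s/2$. We have $w(S_{p-r_l})+t+w_l\ge w(S_p)+t\ge q$, so $p(t+w_l)\le p-r_l$. By \eqref{eq:binom},
\[
\hat A\ge\sum_{l\in K\setminus Y}\ \sum_{j=p-r_l}^{p-1}b(j)\ge\frac{\gamma c(p)}{4s}.
\]
\end{itemize}
Now suppose that $p<(h+1)/2$. Then \eqref{eq:binom} holds for $p\le j\le p+s$, and we put $\delta=t/s$. If all weights in $H$ are at least $\delta$, then $p\le p(0)\le p+s$. Otherwise $\delta>0$, all weights are at most $\delta$, and $p(t-w_l)\ge p+\lfloor w_l/\delta\rfloor$ for each $l\in Y$. The same two estimates follow, with $p(0)$ in place of $p(w_i)$.
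\end{proof}

\begin{proposition}\label{prop:loss}
For all $n,k\ge2$, $\Loss(n,k)=\Theta(\sqrt n+2^k/k)$.
\end{proposition}
\begin{proof}
The lower bound follows from Proposition~\ref{prop:two} and Example~\ref{ex:loss}. For the upper bound, rank the players of $M$ from heaviest to lightest. Let $h_0$ be the least power of $4$ that is at least $4k^2$. We bound the contributions to $B$ of three sets which together cover $M$.

\emph{Players of rank greater than $4h_0$.} Fix $Y\subseteq K$, and let $t=w(Y)$. Let $h\ge h_0$ be a power of $4$ with $4h<m$. Consider the three groups with ranks in $(h,2h]$, $(2h,3h]$ and $(3h,4h]$. Any number cuts at most one of them, so one group $H_h$ satisfies the hypothesis of Lemma~\ref{lem:group}. By (F3), the players with ranks in $(4h,16h]$ contribute at most $12\psi_{H_h}(v_t)$ to $\psi(v_t)$.

The groups $H_h$ for different $h$ are disjoint, and the numbers $\sqrt h$ sum to $O(\sqrt m)$. Summing the bounds of Lemma~\ref{lem:group}, we find that the players of rank greater than $4h_0$ contribute $O(\sqrt m\,A_Y+J)$ to $\psi(v_t)$. Averaging over $Y$, they contribute $O(\sqrt m\,A+J)$ to $B$.

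\emph{Players of rank at most $4h_0$ and weight at most $w_i/2$.} Let $j$ be such a player, and put $\eta=2^{-\lceil3k/4\rceil}$. The $\lceil3k/4\rceil$ heaviest sub-players weigh at least $3w_i/4$ together. So each of the events $w(Y)\ge3w_i/4$ and $w(Y)\le w_i/4$ has probability at least $\eta$.

For $S\subseteq M\setminus\{j\}$, let $\nu$ and $\nu'$ be the winning probabilities of $g_S$ and $g_{S\cup\{j\}}$. If $q-w(S)\le3w_i/4$, then $\nu\ge\eta$, and (F2) gives
\[
\nu'-\nu\le1-\nu\le\frac{\min\{\nu,1-\nu\}}\eta\le\frac{\psi(g_S)}{2\eta}.
\]
Otherwise $q-w(S)-w_j>w_i/4$. Then $1-\nu'\ge\eta$, and in the same way $\nu'-\nu\le\nu'\le\psi(g_{S\cup\{j\}})/(2\eta)$. Hence
\[
\psi_j(v')=\E_S[\nu'-\nu]\le\frac{\E_S[\psi(g_S)+\psi(g_{S\cup\{j\}})]}{2\eta}=\frac A\eta .
\]
There are fewer than $64k^2$ such players, so they contribute $O(k^22^{3k/4}A)$ to $B$.

\emph{Players of weight greater than $w_i/2$.} Suppose that these form a set $H$ of size $h\ge1$. Any two of them outweigh $i$, so $p(0)\le p(w_i)+2$ on every chain through $H$. Thus $p=p(t)$ equals $p(0)$ or $p(w_i)$, unless $p(w_i)=p-1$ and $p(0)=p+1$. In that case, Pascal's rule gives $c_h(p)\le c_h(p-1)+c_h(p+1)$ if $h\ge2$, and $c_1(p)=1=F_1(p(w_i))-F_1(p(0))$ if $h=1$. So on every chain
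\[
c_h(p(t))\le c_h(p(0))+c_h(p(w_i))+F_h(p(w_i))-F_h(p(0)).
\]
By Lemma~\ref{lem:chain}, these players contribute at most $2J+P$ to $B$.

Altogether, $B\le C(\sqrt m+k^22^{3k/4})A+C(P+J)$. The loss is therefore
\[
\frac P{P+J}\Big(1+\frac BA\Big)\le1+C\big(\sqrt m+k^22^{3k/4}\big)+C\,\frac PA .
\]
Finally, $P/A\le2^{k-1}/k$ by \eqref{eq:A}, and $k^22^{3k/4}=O(2^k/k)$.
\end{proof}

\section{Merging and annexation}\label{sec:merge}

Merging the set $K$ in $v'$ produces $v$, so every bound for splitting is also a bound for merging. We write $\beta_{\&K}$ for the index of the bloc after the merge, and $\beta_l$ for the indices before it.

\begin{proposition}\label{prop:merge}
In an $n$-player WVG, let $K$ be a set of $k$ players, not all dummies, where $2\le k<n$. The largest possible value of $\beta_{\&K}/\sum_{l\in K}\beta_l$ is $\Theta(\sqrt{n-k}+2^k/k)$, and the smallest is $1/\Gain(n-k+1,k)$. For any two players,
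\[
\tfrac12(\beta_i+\beta_j)\le\beta_{\&\{i,j\}}\le\big(1+\tfrac12\tau_{n-2}\big)(\beta_i+\beta_j),
\]
and the upper factor is attained for every $n\ge3$.
\end{proposition}
\begin{proof}
The merged game has $n-k+1$ players, and the ratio is the loss of the reverse split. Apply Propositions~\ref{prop:gain}, \ref{prop:two} and~\ref{prop:loss}. The lower bound for two players is the one proved in \cite{AP}.
\end{proof}

An annexer compares the index of the bloc with its own former index alone. In the example of disadvantageous annexation in \cite{AP}, the annexer loses about $1.4\%$. In fact each annexed player can cost it almost half of its payoff.

\begin{proposition}\label{prop:annex}
Suppose that a player $l$ of a WVG, who is not a dummy, annexes $s\ge1$ other players to form a bloc $K$. Then $\beta_{\&K}>2^{-s}\beta_l$. For each $s$, the infimum of $\beta_{\&K}/\beta_l$ over WVGs of all sizes is exactly $2^{-s}$.
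\end{proposition}
\begin{proof}
Put $k=s+1$, and let $v'$ and $v$ be the games before and after the annexation. The bound is trivial if $K$ contains every player. Otherwise, $l$ can be critical at $S\cup Y$ only if the bloc is critical at $S$, so $\psi_l(v')\le P$. By \eqref{eq:total},
\[
\beta_{\&K}=\frac P{P+J}>2^{1-k}\frac{\psi_l(v')}{A+B}=2^{-s}\beta_l .
\]

For tightness, let $1\le\theta\le u$ and $U=u+1$. Give $l$ weight $kU$, and give each annexed player weight $U$. Add one large player of weight $(k-1)U+\theta$ and $u$ small players of weight $1$. Let $q=(2k-1)U+\theta$. A coalition wins exactly when it contains $l$ and the large player, or all of $K$ and at least $\theta$ small players.

The merged game has the same winning coalitions as the game $v$ of Example~\ref{ex:family} with $r=1$. So $P=(1+\varepsilon)/2$ and $J\ge\sigma/4$. For $Y\ne K$, the game $v_{w(Y)}$ depends at most on the large player, so $B\le1+2^{1-k}J$. Also $A\le k$ and $\psi_l(v')\ge1/2$. Hence
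\[
\frac{\beta_{\&K}}{\beta_l}\le(1+\varepsilon)\Big(2^{1-k}+\frac{k+1}J\Big).
\]
As in the proof of Proposition~\ref{prop:gain}, we can make $\varepsilon$ arbitrarily small and $J$ arbitrarily large at the same time.
\end{proof}

Aziz and Paterson found a game in which annexing a lighter player pays about $3\%$ more than annexing a heavier one. They called this the \emph{annexation non-monotonicity paradox}. We show that the discrepancy is unbounded and find its order.

\begin{proposition}\label{prop:paradox}
Let $i,j,l$ be distinct players of an $n$-player WVG, with $w_j\ge w_l$. Then
\[
\beta_{\&\{i,l\}}\le(2+\tau_{n-2})\,\beta_{\&\{i,j\}}.
\]
For every $n\ge4$ there is such a game with $w_i\ge w_j>w_l$ and $\beta_{\&\{i,l\}}/\beta_{\&\{i,j\}}\ge(4+\tau_{n-3})/8$. Thus the largest possible ratio is $\Theta(\sqrt n)$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:merge} and (F3),
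\[
\beta_{\&\{i,l\}}\le\big(1+\tfrac12\tau_{n-2}\big)(\beta_i+\beta_j)\le(2+\tau_{n-2})\,\beta_{\&\{i,j\}}.
\]
Now put $u=n-3$, $U=u+1$, $\theta=\lceil u/2\rceil$ and $\varepsilon=F_u(\theta)$. Let $i,j,l$ be the first three players of
\[
[\,U+\theta;\ 2U,\ 2U,\ U,\ 1,\ldots,1\,].
\]
If $i$ annexes $l$, a coalition wins exactly when it contains the bloc or $j$. So $\beta_{\&\{i,l\}}=1/2$. If $i$ annexes $j$, a coalition wins exactly when it contains the bloc, or contains $l$ and at least $\theta$ small players. The probabilistic indices are then $1-\varepsilon/2$ for the bloc, $\varepsilon/2$ for $l$, and $\tau_u/4$ for the small players together. So $0<\beta_{\&\{i,j\}}\le4/(4+\tau_u)$.
\end{proof}

\section{Conclusions}

Table~\ref{tab} collects the limits of manipulation for the normalised Banzhaf index. The factor-$2$ guarantees of \cite{AP}, for splitting and for annexation, both become exponential when more identities are involved. The guarantee against loss from splitting in two, on the other hand, improves from $n$ to an exact value of order $\sqrt n$.

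\begin{table}[ht]
\centering
\caption{Worst-case factors for the Banzhaf index in WVGs}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}\hline
&In \cite{AP,ABEP}&This paper\\ \hline
Gain, $k$ sub-players, over all $n$&$2$ for $k=2$&$k\binom{k-1}{\lfloor(k-1)/2\rfloor}$\\ \hline
Gain, $k$ sub-players, given $n$&at least $nk/(n+k-1)$&order in Proposition~\ref{prop:order}\\ \hline
Loss, two sub-players&$\Omega(\sqrt n)$, at most $n$&$1+\tau_{n-1}/2$\\ \hline
Loss, $k$ sub-players&$\Omega(\sqrt n)$ from $k=2$&$\Theta(\sqrt n+2^k/k)$\\ \hline
Loss, annexing $s$ players, over all $n$&at most $2$ for $s=1$&$2^s$\\ \hline
Annexation non-monotonicity&greater than $1$&$\Theta(\sqrt n)$\\ \hline
\end{tabular}
\end{table}

Proposition~\ref{prop:order} also gives a designer some reassurance. In a body of $n$ voters, a player with $k\le n$ identities gains a factor of at most $O(k+\sqrt{n\log k})$. We have not determined the exact value of $\Loss(n,k)$ for $k\ge3$, or the leading constant in Proposition~\ref{prop:paradox}. It would also be interesting to know the worst cases when several players split at once, or when the ratio of the largest weight to the smallest is bounded.

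\end{document}
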